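\documentclass[acmsmall,screen,nonacm]{acmart}

\newcommand{\myparagraph}[1]{\par\vspace{0.1in}\noindent\textbf{#1.}}
\newcommand{\threads}{\mathcal{T}}
\newcommand{\mems}{\mathcal{X}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\rd}{\mathtt{r}}
\newcommand{\wt}{\mathtt{w}}
\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\rfeq}{\equiv_{\rf}}
\newcommand{\kslice}[1]{\rightsquigarrow_{#1}}
\newcommand{\pre}{\mathsf{Pre}_k}
\newcommand{\sort}{\mathsf{sort}}

\begin{document}

\title{Pre-Images of Regular Languages under $k$-Sliced Reorderings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A predictive monitor observes one run of a concurrent program and decides whether some reordering of it belongs to a specification. Farzan and Mathur introduced \emph{$k$-sliced reorderings}, which split a run into $k+1$ subsequences and concatenate them without changing program order or reads-from. Their main theorem says that, for fixed $k$ and fixed finite sets of threads and memory locations, the runs that can be reordered in this way into a given regular language again form a regular language. Such runs can therefore be recognized in one pass with constant space.

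We give a short proof of this theorem from the textbook closure properties of regular languages. Most of the original proof is spent characterizing the slicings that preserve reads-from and verifying an automaton for them. We need neither step. Once two events are marked, ``the second reads from the first'' is just another regular specification, and the lemma that handles the specification handles reads-from equivalence too. A separate short argument gives an explicit bound on the size of the monitor, which for fixed $k$ is polynomial in the size of the specification automaton.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Whether a concurrency bug appears in a test depends on the schedule. \emph{Predictive monitoring} reduces this dependence by examining, along with the observed run $\sigma$, reorderings of $\sigma$ that the same program could have produced. A reordering is safe to consider if it is \emph{reads-from equivalent} to $\sigma$, that is, if it preserves the order within each thread and the write that each read observes. Searching all such reorderings cannot in general be done in one pass with constant space, even for very simple regular specifications~\cite{FM24}.

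Farzan and Mathur~\cite{FM26} restrict the search to \emph{$k$-sliced reorderings}. These are the equivalent runs obtained by splitting $\sigma$ into $k+1$ subsequences, called \emph{slices}, and executing the slices one after another. Their key result~\cite[Theorem~7.4]{FM26} is that, over a finite alphabet of events, for every $k$ and every regular language $L$, the set $\pre(L)$ of runs with a $k$-sliced reordering in $L$ is regular.

Their proof guesses a slice for each event and makes two checks. The \emph{membership} check asks whether the reordered run is in $L$, and is easy. The \emph{consistency} check asks whether it is equivalent to $\sigma$, and takes most of the work. They characterize consistent slicings by a case analysis on the slices of a read, its source and a competing write. They then prove that consistency is prefix-closed, design an automaton with four components, and verify it by two inductions with four invariants. This imbalance suggests a question:
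\begin{quote}
\emph{Can the consistency check be reduced to the membership check?}
\end{quote}

It can, and a small example shows how. Consider the run
\[
\sigma=\ev{T_1,\wt(x)}\,\ev{T_1,\rd(x)}\,\ev{T_2,\wt(x)}\,\ev{T_2,\rd(x)}.
\]
Put its second event in slice 2 and the others in slice 1. This slicing is inconsistent, since the read of $T_1$ now observes the write of $T_2$. To expose the error, mark the first two events with $'$ and $''$, and let the marks move with the events. Showing only operations, the run changes from $\wt'\,\rd''\,\wt\,\rd$ to $\wt'\,\wt\,\rd\,\rd''$. The first word matches the regular pattern ``$\wt'$, then no write, then $\rd''$'', and the second does not. Every inconsistency has a witness of this kind: two marked events, and a fixed pattern that matches exactly one of the two runs. Testing a pattern on the reordered run is a membership check. The resulting proof consists of three identities between languages, and never has to work out which slicings are consistent.

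\myparagraph{Organization}
Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:discussion}, on which the proof does not depend, treats the size of the monitor and the role of $k$. Section~\ref{sec:related} covers earlier work and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\myparagraph{Runs and events}
We use the model of~\cite{FM26}. Fix finite sets $\threads$ of threads and $\mems$ of memory locations, and let
\[
\Sigma=\{\ev{t,op(x)} \mid t\in\threads,\ op\in\{\wt,\rd\},\ x\in\mems\}.
\]
We write $\Sigma_t$ for the letters of thread $t$, and $W_x$ and $R_x$ for the writes and the reads of location $x$. A \emph{run} is a finite sequence of distinct events, each labelled by a letter of $\Sigma$. Events keep their identities when a run is permuted. A run belongs to a language if its word of labels does.

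\myparagraph{Reads-from equivalence}
The \emph{program order} $\po_\sigma$ of a run $\sigma$ consists of the pairs $(e,f)$ of events of the same thread with $e$ strictly before $f$. The \emph{reads-from} relation $\rf_\sigma$ consists of the pairs $(e,f)$ where $f$ is a read and $e$ is the last write to the same location before $f$. A read with no such write occurs in no pair of $\rf_\sigma$. We write $\sigma\rfeq\rho$ if $\sigma$ and $\rho$ have the same events, $\po_\sigma=\po_\rho$ and $\rf_\sigma=\rf_\rho$.

\begin{definition}[$k$-sliced reordering~\cite{FM26}]
\label{def:slice}
Let $k\ge 0$. We write $\sigma\kslice{k}\rho$ if $\sigma\rfeq\rho$ and $\rho=\sigma_1\cdots\sigma_{k+1}$ for some partition of $\sigma$ into possibly empty subsequences $\sigma_1,\dots,\sigma_{k+1}$. The \emph{pre-image} of $L\subseteq\Sigma^*$ is
\[
\pre(L)=\{\sigma \mid \sigma\kslice{k}\rho \text{ for some } \rho\in L\}.
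\]
\end{definition}

\myparagraph{Regular languages}
We use only that regular languages are effectively closed under Boolean operations, homomorphisms and inverse homomorphisms~\cite[Chapter~3]{HU79}. Our NFAs may have several initial states. The symmetric difference of sets is written $\triangle$.

\section{Predictive Monitoring Modulo Sliced Reorderings}
\label{sec:proof}

\myparagraph{Overview}
As in~\cite{FM26}, we describe a slicing by annotating each letter with the index of its slice. For any finite alphabet $A$, let $\hat A=A\times\{1,\dots,k+1\}$. The homomorphism $h:\hat A^*\to A^*$ drops the indices. The homomorphism $\pi_i:\hat A^*\to A^*$ maps $(a,i)$ to $a$ and erases letters with any other index. Thus
\[
\sort(w)=\pi_1(w)\cdots\pi_{k+1}(w)
\]
is the result of stably sorting $w$ by index and dropping the indices.

For $w\in\hat\Sigma^*$, we regard $h(w)$ and $\sort(w)$ as two runs on the same events, namely the positions of $w$. Let $C=\{w\in\hat\Sigma^*\mid h(w)\rfeq\sort(w)\}$ be the set of \emph{consistent} annotations. Definition~\ref{def:slice} then reads
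\begin{equation}
\label{eq:pre}
\pre(L)=h\bigl(C\cap\sort^{-1}(L)\bigr).
\end{equation}

\myparagraph{Membership}
To run an automaton on $\sort(w)$, it suffices to know its states at the slice boundaries.

\begin{lemma}
\label{lem:sort}
For every finite alphabet $A$ and regular $K\subseteq A^*$, the language $\sort^{-1}(K)\subseteq\hat A^*$ is regular.
\end{lemma}

\begin{proof}
Take an NFA for $K$, and let $K_{p,q}$ be the regular language of words that lead from state $p$ to state $q$. Cutting an accepting path at the slice boundaries gives
\begin{equation}
\label{eq:sort}
\sort^{-1}(K)=\bigcup_{q_0,\dots,q_{k+1}}\ \bigcap_{i=1}^{k+1}\pi_i^{-1}(K_{q_{i-1},q_i}),
\end{equation}
where the union ranges over the finitely many sequences of states with $q_0$ initial and $q_{k+1}$ accepting. The right-hand side is regular.
\end{proof}

\myparagraph{Consistency}
We now apply this lemma to runs with two marked events.

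\begin{lemma}
\label{lem:consistent}
The language $C$ is regular.
\end{lemma}

\begin{proof}
Let $\Gamma=\Sigma\cup\Sigma'\cup\Sigma''$ consist of three disjoint copies of $\Sigma$. For distinct events $e,f$ of a plain or annotated run $z$, let $z[e,f]$ be the word obtained from $z$ by marking $e$ with $'$ and $f$ with $''$. Consider the regular languages
\[
E_{\po}=\bigcup_{t\in\threads}\Sigma^*\,\Sigma_t'\,\Sigma^*\,\Sigma_t''\,\Sigma^*,
\qquad
E_{\rf}=\bigcup_{x\in\mems}\Sigma^*\,W_x'\,(\Sigma\setminus W_x)^*\,R_x''\,\Sigma^*.
\]
They transcribe the definitions of $\po$ and $\rf$: for $r\in\{\po,\rf\}$ and every run $\sigma$, we have $(e,f)\in r_\sigma$ iff $\sigma[e,f]\in E_r$. By Lemma~\ref{lem:sort} with $A=\Gamma$, the language
\[
D_r=h^{-1}(E_r)\mathbin{\triangle}\sort^{-1}(E_r)\subseteq\hat\Gamma^*
\]
is regular. Each word of $D_r$ carries each mark exactly once, so it has the form $w[e,f]$ with $w\in\hat\Sigma^*$. Marks move with their events, that is, $h(w[e,f])=h(w)[e,f]$ and $\sort(w[e,f])=\sort(w)[e,f]$. Hence $w[e,f]\in D_r$ iff $(e,f)$ lies in exactly one of $r_{h(w)}$ and $r_{\sort(w)}$. By definition, $w\notin C$ iff this happens for some $r$, $e$ and $f$. So, with $u:\hat\Gamma^*\to\hat\Sigma^*$ the homomorphism that removes marks,
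\begin{equation}
\label{eq:consistent}
C=\hat\Sigma^*\setminus u(D_{\po}\cup D_{\rf}),
\end{equation}
which is regular.
\end{proof}

\myparagraph{Putting it together}
This is all that the main theorem of~\cite{FM26} requires.

\begin{theorem}
\label{thm:main}
For every $k\ge 0$ and every regular $L\subseteq\Sigma^*$, the language $\pre(L)$ is regular. An automaton for it can be computed from $\Sigma$, $k$ and an automaton for $L$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:sort} and~\ref{lem:consistent} to~\eqref{eq:pre}. All the operations used are effective.
\end{proof}

Running a DFA for $\pre(L)$ on the observed run gives the algorithmic form of the theorem.

\begin{corollary}
For fixed $\Sigma$, $k$ and regular $L$, whether a run has a $k$-sliced reordering in $L$ can be decided in one pass, in constant space and linear time. If $L$ is given by an $m$-state automaton, the problem is fixed-parameter tractable in $|\Sigma|+m+k$.
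\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{The size of the monitor}
\label{sec:size}

After proving their theorem, Farzan and Mathur count the states of their NFA for $\pre(L)$. When $L$ is given by a DFA with $m$ states, they obtain\footnote{This is the count derived for their product automaton. The space estimate that they draw from it is printed with different exponents; we compare against the derived count.}
\begin{equation}
\label{eq:theirs}
O\bigl((k+2)^{|\threads|+|\mems|}\cdot 4^{(k+1)|\mems|}\cdot m^{(k+1)m}\bigr).
\end{equation}
Carried out literally, our proof has a worse dependence on $k$, because~\eqref{eq:consistent} complements an NFA. For readers interested in the constant, we build a small NFA for $C$ directly.

Let $w\in\hat\Sigma^*$. Put in front of $w$ one initial write per location, each with index 1 and performed by a fresh thread. These writes come first in both $\sigma=h(w)$ and $\rho=\sort(w)$, so consistency is unaffected, and every read now has a source. Following Gibbons and Korach~\cite{GK97}, a \emph{cluster} is a write together with the reads that observe it in $\sigma$. Its \emph{span} is $[a,b]$, where $a$ is the index of the write and $b$ is the largest index in the cluster. Let $c(e)$ denote the index of an event $e$.

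\begin{lemma}
\label{lem:cluster}
We have $w\in C$ iff both of the following hold.
\begin{enumerate}
\item[(i)] $c(e)\le c(f)$ for all $(e,f)\in\po_\sigma\cup\rf_\sigma$.
\item[(ii)] If two clusters on the same location, with spans $[a_1,b_1]$ and $[a_2,b_2]$, occur in this order in $\sigma$, then $b_1\le a_2$ or $b_2<a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $e$ precedes $f$ in $\sigma$, then $e$ precedes $f$ in $\rho$ iff $c(e)\le c(f)$. So (i) says that $\rho$ preserves program order and keeps each write ahead of the reads in its cluster. This is necessary for consistency, so assume it.

In any run, the clusters on a location divide the accesses to that location into consecutive blocks. Hence, if $\rf_\rho=\rf_\sigma$, then of any two clusters on a location one lies entirely before the other in $\rho$. Conversely, this separation lets no write to the location come between another write and its reads, so it implies $\rf_\rho=\rf_\sigma$. Finally, by (i) the endpoints of a span are the least and greatest indices in the cluster. So the earlier cluster stays entirely before the later one iff $b_1\le a_2$, and moves entirely after it iff $b_2<a_1$.
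\end{proof}

\begin{proposition}
\label{prop:size}
If $L$ is accepted by an NFA with $m$ states, then $\pre(L)$ is accepted by an NFA with at most $(k+1)^{|\threads|+2|\mems|}\cdot 3^{k|\mems|}\cdot m^{2k+1}$ states.
\end{proposition}

\begin{proof}
Condition (ii) says that the real interval $[a_2,b_2]$ avoids the open interval $(a_1-1,b_1)$. Our NFA for $C$ stores the latest index of each thread, initially 1, and checks that it never decreases. For each location, it stores a guess $[a,b]$ for the span of the current cluster, and the set $U\subseteq[1,k+1]$ that later spans must avoid. Initially $a=1$, $b$ is any index, and $U=[1,b)$. A read must have its index in $[a,b]$. A write sets $a$ to its index, guesses an index $b\ge a$ with $[a,b]\cap U=\varnothing$, and then adds $(a-1,b)\cap[1,k+1]$ to $U$. All states are accepting.

If $w\in C$, guessing the true spans gives an accepting path by Lemma~\ref{lem:cluster}. Conversely, an accepting path ensures (i), and ensures (ii) for the guessed spans. The true right endpoints are at most the guessed ones, and lowering $b_1$ and $b_2$ preserves (ii). So $w\in C$.

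The set $U$ omits $k+1$, and for $1\le i\le k$ it meets $[i,i+1)$ in $\varnothing$, $(i,i+1)$ or $[i,i+1)$. It therefore takes at most $3^k$ values, and the NFA has at most $(k+1)^{|\threads|+2|\mems|}3^{k|\mems|}$ states. By~\eqref{eq:sort}, $\sort^{-1}(L)$ is accepted by an NFA that stores $q_1,\dots,q_k$ and the current states of $k+1$ copies of the NFA for $L$. This takes $m^{2k+1}$ states. By~\eqref{eq:pre}, it remains to take the product of the two NFAs and drop the indices from its transitions.
\end{proof}

Since $(k+1)3^k\le 4^{k+1}$ and $m^{2k+1}\le m^{(k+1)m}$, this bound never exceeds the expression in~\eqref{eq:theirs}. For fixed $k$ it is polynomial in $m$, and it does not require a deterministic specification. A streaming monitor needs one bit per state.

\subsection{The role of the parameter}

The other result highlighted in~\cite{FM26} is that the relations $\kslice{k}$ grow strictly with $k$ and exhaust $\rfeq$. Their argument is already short, and we recall it for completeness. Adding an empty slice shows that ${\kslice{k}}\subseteq{\kslice{k+1}}$. Giving each event its own slice shows that the union of these relations is $\rfeq$. For strictness, assume at least two threads and one location, and let $\alpha$ and $\beta$ be reads of different threads. The runs $\sigma=\alpha^{k+2}\beta^{k+2}$ and $\rho=(\alpha\beta)^{k+2}$ are equivalent. To cut $\rho$ into subsequences of $\sigma$, it is necessary and sufficient to cut each of its $k+1$ factors $\beta\alpha$. Thus $\sigma\kslice{k+1}\rho$ holds and $\sigma\kslice{k}\rho$ fails.

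\section{Related Work}
\label{sec:related}

Sliced reorderings, Theorem~\ref{thm:main} and the decomposition~\eqref{eq:pre} are due to Farzan and Mathur~\cite{FM26}, and theirs is the only earlier proof of the theorem that we know. Our Lemmas~\ref{lem:sort} and~\ref{lem:consistent} reprove the regularity claims of their Lemmas~7.3 and~7.2. They also point to two shortcuts. Membership can be checked by a two-way automaton. And, because $\po$ and $\rf$ are first-order definable, so is the characterization of consistency in their Lemma~7.1. That route still needs the characterization, along with translations from logic and from two-way automata. Our contribution is the reduction~\eqref{eq:consistent} of consistency to membership, which needs none of these.

The techniques we use are classical. Guessing the states at segment boundaries and running the segments side by side is standard in automata theory, and is familiar in concurrency from the sequentialization of Lal and Reps~\cite{LR09}. Marked letters are the usual encoding of free variables in the correspondence between automata and monadic second-order (MSO) logic~\cite{Buchi60}. In logical terms, $\sort$ is an MSO string transduction~\cite{EH01}, and our two lemmas are instances of backwards translation along it~\cite{CE12}. This view guided our proof, although we invoke none of these results. Properties that compare the input and output orders of a transduction are studied in general under origin semantics~\cite{BDGP17,DFL18}. MSO has also been applied recently to reads-from graphs, for verification under weak memory~\cite{KP26}.

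The clusters of Section~\ref{sec:size} come from Gibbons and Korach~\cite{GK97}, who test linearizability by comparing time intervals attached to clusters. Lemma~\ref{lem:cluster} adapts their idea to slice indices.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The regularity of pre-images under $k$-sliced reorderings rests on two facts: inverse images under sorting by slice index preserve regularity, and $\po$ and $\rf$ are regular properties of a marked pair of events. Section~\ref{sec:proof} uses nothing else about shared memory, so it applies equally to any equivalence defined by preserving finitely many such relations. We have not determined the optimal size of the monitor, and it would be interesting to know how much of the exponential dependence on $k$ in Proposition~\ref{prop:size} is necessary.

\end{document}
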